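# False Positives Prevent Quantile Crossing: An Exact Crossing Law for the Grouped-Quantile Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The grouped-quantile lasso crosses much less often than separately penalized quantile regressions. This has been attributed to its selecting the same predictors at every level. We derive the asymptotic probability that adjacent fitted quantiles cross in a sparse linear model with Gaussian design, and find that the protection comes from false positives. With $s$ strong signals among $p$ predictors, the crossing rate vanishes on all grids exactly when the number of false positives is of larger order than $s\log(p/s)$. One explicit penalty attains both the minimax estimation rate and a polynomially small crossing rate, on every grid of polynomial size. On suitable fine grids, nearly half of the adjacent pairs cross if the penalty excludes false positives, if the common support is refitted, or if the ordinary lasso is used.

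## 1 Introduction

Regression quantiles fitted at different levels can be out of order at a new covariate value. Li and Sherwood (2025) proposed the grouped-quantile lasso (gQ-Lasso), which penalizes the Euclidean norm of each predictor's coefficients across levels. In their equity premium forecasts, it lowers the share of months with a crossing from 31.9% under the ordinary quantile lasso (rq-Lasso) to 1.9%. They credit the common support, and regard the method's many false positives as its cost. Their theory bounds the estimation error and does not address crossing.

Their own simulations suggest that this explanation is incomplete. A sup-norm group penalty also produces a common support, yet it crosses heavily when $p=100$. We ask when the gQ-Lasso avoids crossing, and why.

For fixed $p$, regression quantiles are ordered at the mean covariate (Bassett and Koenker, 1982), and are asymptotically ordered on grids that are not too fine (Neocleous and Portnoy, 2008). Order can be imposed by constraints (Bondell et al., 2010) or by rearrangement (Chernozhukov et al., 2010). Ghoshal and Chatterjee (2026) show that submodular penalties on fitted values prevent crossing in the sequence model.

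For large $p$, the error bounds of Belloni and Chernozhukov (2011) and Kato (2011) have order $\sqrt{s\log p/n}$. This is far above the spacing $s/n$ at which the methods turn out to differ. The exact asymptotics of Bai et al. (2021) and Gibbs et al. (2025) concern one level at a time. We know of no earlier formula for the crossing probability of a sparse penalized estimator.

We make three contributions. First, we prove a crossing law for quantile regressions that share a weighted ridge penalty, valid even when the weights depend arbitrarily on the data. If $d_j\in[0,1]$ is the shrinkage factor of predictor $j$, adjacent levels on a fine grid cross with probability approximately

$$\Phi\Big(-\sqrt{\textstyle\sum_j d_j\big/\sum_j d_j^2-1}\Big).$$

Second, we evaluate these sums for the gQ-Lasso. A strong signal adds one to each. A false positive adds order $1/\log p$ to the first and only order $1/\log^2p$ to the second. This gives a sharp threshold and a tuning rule. Finally, we show that the rq-Lasso behaves as if every selected predictor had $d_j=1$, so its false positives give no protection.

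Several ingredients are known. The ridge representation of a group penalty is standard (Bach, 2008). The same ratio of sums governs the variance of minimum-norm interpolation (Hastie et al., 2022), and weak features are known to regularize least squares (Bartlett et al., 2020; Kobak et al., 2020). Our change of variables is a penalized form of the finite-sample density of Koenker and Bassett (1978). We also use Gaussian comparison (Thrampoulidis et al., 2015), a primal-dual witness (Wainwright, 2009), and a first-order expansion in the spirit of Bellec and Kuchibhotla (2019). The main new step handles data-dependent weights. Failure probabilities at separated levels multiply, so a single union bound over the weights can be paid for by a small fraction of the levels.

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the supplemental material.

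## 2 Model

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$, and $\|u\|_K=(K^{-1}\sum_k u_k^2)^{1/2}$ for $u\in\mathbb R^K$. The variable $Z$ is standard normal with distribution function $\Phi$. Positive constants $c,C$ do not depend on $n$ and may change between occurrences. We write $x\lesssim y$ if $x\le(\log n)^Cy$ for large $n$, and $x=o_*(y)$ if $|x|\le n^{-c}y$ for large $n$.

### 2.2 The Model: Grouped-Quantile Lasso and Common Ridge Fits

We observe $n$ independent copies of $(x,y)$, where $y=x^\top\beta^*+\epsilon$ and $\beta^*\in\mathbb R^p$ vanishes outside a set $S$ of size $s$. The levels $\tau_1<\dots<\tau_K$ have equal spacing $h$ and fixed endpoints in $(0,1)$. The error has distribution function $F$ and density $f$. Put $q_k=F^{-1}(\tau_k)$ and $f_k=f(q_k)$.

With $\rho_\tau(t)=t_+-(1-\tau)t$ and $\beta^j=(\beta_{1j},\dots,\beta_{Kj})$, the gQ-Lasso minimizes

$$\frac1{nK}\sum_{k=1}^K\sum_{i=1}^n\rho_{\tau_k}(y_i-b_k-x_i^\top\beta_k)+\lambda\sum_{j=1}^p\|\beta^j\|_K. \tag{1}$$

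The penalty level of Li and Sherwood is $\sqrt K\lambda$. The rq-Lasso solves the one-level version of (1) separately at each $\tau_k$.

For a new covariate $x$, define

$$P_k=P\big(\hat b_{k+1}+x^\top\hat\beta_{k+1}<\hat b_k+x^\top\hat\beta_k\mid\text{data}\big),\qquad \mathrm{CR}=\frac1{K-1}\sum_{k<K}P_k .$$

The *crossing rate* CR is the expected fraction of adjacent pairs that are out of order. Feldman and Kowal (2023) also measure crossing by adjacent pairs.

For $v\in[0,\infty]^p$ and $\mu\in\mathbb R^p$, a *$(v,\mu)$-fit* at level $k$ is any minimizer of

$$\frac1n\sum_i\rho_{\tau_k}(y_i-b-x_i^\top\beta)+\sum_j\frac{\beta_j^2}{2v_j}+\mu^\top\beta, \tag{2}$$

where $v_j=0$ forces $\beta_j=0$. Define

$$d_{kj}=\frac{f_kv_j}{1+f_kv_j},\qquad d_k=\sum_jd_{kj},\qquad \theta_k=\frac{\sum_jd_{kj}^2}{d_k},\qquad \omega_k=\frac{nh}{d_k}.$$

## 3 Theoretical Properties

**Lemma 1.** *A minimizer of (1) is a $(v,0)$-fit at every level, with $v_j=\|\hat\beta^j\|_K/\lambda$.*

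Let $T(t)=t^2-|t|^3/3$ for $|t|\le1$, and $T(t)=|t|-1/3$ otherwise.

**Lemma 2.** *For $\omega\in\mathbb R$ and $\theta\in(0,1]$, the equation*

$$\alpha^2=\theta\,E\,T(\omega+\alpha Z)$$

*has a unique root $\alpha(\omega,\theta)\ge0$. Set*

$$\Pi(\omega,\theta)=\Phi\Big(-\frac{\omega}{\alpha(\omega,\theta)}\Big)\quad(\omega>0),\qquad \Pi(0,\theta)=\Phi\Big(-\sqrt{\frac{1-\theta}{\theta}}\Big).$$

*Then $\Pi$ is positive and continuous, $\Pi(\omega,\theta)\le\Pi(0,\theta)$, and $\Pi(\omega,\theta)\le\Phi(-c\sqrt\omega)$ for $\omega\ge1$.*

We use the following conditions.

**Condition 1.** The covariate is $x\sim N(0,I_p)$. The error is independent of $x$, and $f$ is positive and Lipschitz.

**Condition 2.** For constants $\nu,B>0$, we have $n^\nu\le s\le n^{1/2-\nu}$, $n\le p\le n^B$, $2\le K\le n^B$ and $\max_j|\beta_j^*|\le n^B$.

**Condition 3.** $\min_{j\in S}|\beta_j^*|\sqrt{n/\log n}\to\infty$.

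No moments of the error are needed, and $B$ may be arbitrarily large. Condition 3 is not used for the positive guarantees.

Fix $\Lambda=(\log n)^{C_0}$ with any $C_0\ge1$. Call $(v,\mu)$ *admissible* if

$$\#\{j:v_j>0\}\le\Lambda s,\qquad \sum_j\min(v_j,1)\ge\frac s\Lambda,\qquad \sum_j\frac{\beta_j^{*2}}{(1+v_j)^2}+\|\mu\|^2\le\frac{\Lambda s}n. \tag{3}$$

**Theorem 3.1 (crossing law).** *Under Conditions 1 and 2, the following holds with probability tending to one, simultaneously for all admissible $(v,\mu)$. There is an exceptional set of at most*

$$CKn^{\nu/10}s/\sqrt n=o_*(K)$$

*indices, depending on $(v,\mu)$. For every other $k<K$ with $\omega_k+1-\theta_k\ge1/\Lambda$, all $(v,\mu)$-fits at levels $k$ and $k+1$ satisfy*

$$|P_k-\Pi(\omega_k,\theta_k)|\le n^{-c}.$$

For example, choose a common support $A\supseteq S$ with $|A|\lesssim s$ by any method, and refit without a penalty. Then $\theta_k=1$, and $\Pi(\omega,1)\to1/2$ as $\omega\to0$. Even the true common support does not prevent crossing.

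To tune (1), let $W=(W(\tau_k))_k$ be a standard Brownian bridge on the grid, and define $\lambda_m$ by

$$p\,P\big(\|W\|_K>\sqrt n\,\lambda_m\big)=m.$$

Like the pivotal choice of Belloni and Chernozhukov (2011), this does not involve $F$. Let $\phi$ be the leading eigenvector of the covariance of $W$, scaled so that $\|\phi\|_K=1$. Put

$$\bar f=\frac1K\sum_kf_k\phi_k^2,\qquad \zeta=\frac{m}{2s\log(p/s)},\qquad \theta_k^*=\frac1{1+\zeta f_k/\bar f}.$$

**Theorem 3.2 (gQ-Lasso).** *Assume Conditions 1 and 2, and let $\lambda=\lambda_m$ with $n^{-B}\le m\lesssim s$. Every minimizer of (1) has the following properties.*

*(a) It selects $m+o_P(m+s)$ predictors outside $S$. If $m\to0$, it selects none of them with probability tending to one. If $m\le s\log^2n$, then with probability tending to one*

$$\max_k\|\hat\beta_k-\beta^*\|^2\le C\,\frac{s\log(p/s)}n.$$

*(b) If $\zeta\to\infty$, then $\mathrm{CR}\le\exp(-c\zeta)+n^{-c}$ with probability tending to one.*

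*(c) If Condition 3 holds, $\zeta$ is bounded, and $\zeta+nh/s$ is bounded away from zero, then*

$$\mathrm{CR}=\frac1{K-1}\sum_{k<K}\Pi\big(\theta_k^*nh/s,\ \theta_k^*\big)+o_P(1).$$

The rate in (a) is minimax for normal errors (Raskutti et al., 2011). When $h=o(s/n)$, the summand in (c) reduces to $\Phi\big(-\sqrt{\zeta f_k/\bar f}\big)+o(1)$.

**Corollary 1 (threshold).** *In the setting of Theorem 3.2, the choice $m=s\log^2n$ gives both the minimax rate and $\mathrm{CR}\le n^{-c}$, with probability tending to one, whatever the grid. If Condition 3 also holds, then:*

1. *$\mathrm{CR}\to0$ in probability for every sequence of grids allowed by Condition 2 if and only if $m/\{s\log(p/s)\}\to\infty$.*
2. *If $\zeta\to0$ and $nh/s\to\omega\in(0,\infty)$, then $\mathrm{CR}\to\Pi(\omega,1)$ in probability.*

Necessity in the first item follows from (c), by taking $K$ of order $n/s$ along a subsequence on which $\zeta$ is bounded. The other claims are immediate. Penalties that dominate all the null scores, as in the usual consistency theory, have $m\to0$ and fall under the second item.

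**Theorem 3.3 (rq-Lasso).** *Assume Conditions 1–3, $s\le n^{1/8}$ and $nh/s\to\omega\in(0,\infty)$. Let $\lambda\le C\sqrt{\log n/n}$ be deterministic, with $p\max_kP(|W(\tau_k)|>\sqrt n\lambda)\lesssim s$. Let $\hat s_k$ be the number of predictors that the rq-Lasso selects at level $k$. Then*

$$\mathrm{CR}=\frac1{K-1}\sum_{k<K}\Pi(nh/\hat s_k,1)+o_P(1)\ \ge\ \min_{0\le\omega'\le\omega}\Pi(\omega',1)-o_P(1).$$

*The minimum tends to $1/2$ as $\omega\to0$.*

Thus, on the same data and the same grid, one lasso reverses almost half of the adjacent pairs and the other reverses a fraction $n^{-c}$.

## 4 Conclusion

With strong signals, a common support does not by itself keep fine-grid quantiles in order. The gQ-Lasso succeeds because it includes many irrelevant predictors with heavily shrunken coefficients. When their number is of larger order than $s\log p$ and at most of order $s\log^2p$, the crossing rate vanishes at no cost in the estimation rate. Raising the penalty to remove them, or refitting the selected model, brings crossing back.

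The results assume independent Gaussian predictors and homoscedastic errors, so they are not a quantitative account of the equity premium data. Li and Sherwood count a prediction as crossed if any adjacent pair is reversed. Our lower bounds carry over to that measure. Our upper bounds on fine grids do not, partly because Theorem 3.1 allows a vanishing fraction of exceptional levels. We leave that question open, along with the sup-norm penalty.

# Supplemental Material: Proofs

Write $\delta=\beta-\beta^*$, $R=\sqrt{s/n}$ and $\bar x=n^{-1}\sum_ix_i$. A *score* at $(b,\delta)$ is a vector $a\in[0,1]^n$ with $a_i=1$ if $\epsilon_i>b+x_i^\top\delta$ and $a_i=0$ if $\epsilon_i<b+x_i^\top\delta$. An event is *overwhelming* if its complement has probability $O(n^{-C})$ for every $C$.

## S1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* A feasible point minimizes (2) if and only if it has a score satisfying

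$$\frac1n\sum_ia_i=1-\tau_k,\qquad G_{kj}:=\frac1n\sum_i(a_i-1+\tau_k)x_{ij}=\mu_j+\frac{\beta_j}{v_j}\quad\text{when }v_j>0. \tag{S1}$$

The optimality conditions for (1) are the first equation at every level, together with

$$\|G^j\|_K\le\lambda,\qquad G^j=\lambda\beta^j/\|\beta^j\|_K\quad\text{when }\beta^j\ne0. \tag{S2}$$

These imply (S1) with the stated weights. ∎

*Proof of Lemma 2.* Put $\sigma(\omega,\alpha)^2=E\,T(\omega+\alpha Z)$ and $\psi(\omega,\alpha)=\alpha^2-\theta\sigma(\omega,\alpha)^2$. Since $T''(t)=2(1-|t|)_+$, Gaussian integration by parts gives

$$\frac{\partial\psi}{\partial(\alpha^2)}=1-\theta E(1-|\omega+\alpha Z|)_+\ge c\min(1,\,1-\theta+\alpha). \tag{S3}$$

Also $-\omega^2\le\psi(\omega,0)\le0$. Hence the root exists, is unique and continuous, and is positive for $\omega\neq0$.

The inequalities $t^2-|t|^3/3\le T(t)\le t^2$ show that $\varrho=\alpha/\omega$ satisfies

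$$\theta(1+\varrho^2)-C\omega(1+\varrho)^3\le\varrho^2\le\theta(1+\varrho^2).$$

The right side gives $\Pi(\omega,\theta)\le\Pi(0,\theta)$. As $(\omega,\theta)\to(0,\theta_0)$, every finite limit point of $\varrho$ solves $\varrho^2=\theta_0(1+\varrho^2)$. Since $\varrho$ is bounded when $\theta_0<1$, and there is no solution when $\theta_0=1$, continuity at $\omega=0$ follows. Finally, $T(t)\le|t|$ gives $\alpha^2\le\omega+\alpha$, which proves the last claim. ∎

## S2 Proving Theorem 3.1

### S2.1 Definitions

Set

$$\eta=n^{-\nu/100},\qquad U=\eta^{-1},\qquad \Gamma_1=\eta^{-1}s/\sqrt n,\qquad \Gamma_2=\eta^{-6}\Gamma_1 .$$

**The local loss.** Let $[u]=\min\{\max(u,0),1\}$ and $\check u=u-[u]$. Define

$$\ell_u(t)=(\check u-t)_+-\check u_++[u]t=\max_{[u]-1\le w\le[u]}w(t-\check u),$$

$$w_u(t)=[u]-[u-t],\qquad e_u(t)=\int_0^tw_u(t')\,dt'.$$

The number $w_u(t)$ maximizes $w(t-\check u)-w^2/2$ over the same interval, and the maximum is $e_u(t)$. So, with $w=w_u(t)$,

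$$w(t-\check u)=e_u(t)+w^2/2,\qquad \ell_u(t-w)=e_u(t)-w^2/2. \tag{S4}$$

The graph of $u\mapsto w_u(t)$ is a trapezoid, and integration gives

$$\int e_u(t)\,du=t^2/2,\qquad\int w_u(t)^2du=T(t). \tag{S5}$$

**Regular configurations.** Let $d_j\in[0,1]$ for $j\in A$, where $|A|\lesssim s$. Put $D=\operatorname{diag}(d_j)$, $d=\sum d_j$ and $\theta=\sum d_j^2/d$. Suppose that these and a scale $\bar\omega$ satisfy

$$s\lesssim d,\qquad n^{-B}\le\bar\omega\lesssim1,\qquad \bar\omega+1-\theta\ge1/(2\Lambda). \tag{S6}$$

Put $r=\Lambda\bar\omega$. For $|\omega|\le3\bar\omega$, integrating (S3) gives

$$\psi(\omega,\alpha)\ge\bar\omega^2\ \text{ for }\alpha\ge r/8,\qquad \psi(\omega,\alpha)=o_*(\bar\omega^2)\ \Rightarrow\ \alpha=\alpha(\omega,\theta)+o_*(\bar\omega). \tag{S7}$$

For the implication, note that $\psi$ increases by at least $ct^3\bar\omega^2/\Lambda$ over any interval of length $t\bar\omega$ with $t\le1$.

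For a finite configuration of points $(u_i,x_i)\in[-U,U]\times\mathbb R^A$, let

$$\Psi(\omega,\Delta)=\frac1d\sum_i\ell_{u_i}(\omega+x_i^\top\Delta)+\frac12\sum_j\Big(\frac1{d_j}-1\Big)\Delta_j^2,$$

where $\Delta$ is supported on $\{j:d_j>0\}$. The configuration is *regular* if, for all $|\omega|\le3\bar\omega$,

$$\Psi(\omega,\Delta)\ge\frac{\omega^2}2+\frac12\big\{\|\Delta\|-\sqrt\theta\,\sigma(\omega,\|\Delta\|)\big\}^2-\eta^{1/3}\bar\omega^2\quad\text{whenever }\|\Delta\|\le r, \tag{S8}$$

$$\min_{\|\Delta\|\le r/2}\Psi(\omega,\Delta)\le\frac{\omega^2}2+\eta^{1/3}\bar\omega^2. \tag{S9}$$

**Base problems.** Fix a large constant $C_1$ and the lattice $n^{-C_1}\mathbb Z$. A *parameter* is a deterministic tuple $\pi=(A,v,\mu,\tilde x)$ such that:

- $S\subseteq A$, $|A|\lesssim s$, and the three vectors are supported on $A$;
- $(v,\mu)$ satisfies (3) with $2\Lambda$ in place of $\Lambda$;
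- each $v_j$ is zero, or $1/v_j$ is a lattice point in $[0,n^{C_1}]$;
- $\mu$ and $\tilde x$ have lattice coordinates, and $\|\tilde x\|\lesssim R$.

The logarithm of the number of parameters is $\lesssim s$.

Given $\pi$ and a level $k$, take $d_j=d_{kj}$, $\bar\omega=nh/d$ and $\gamma=d/(nf_k)$. We consider only levels at which (S6) holds. For a lattice point $b$ with $|b-q_k|\lesssim R$, the *base problem* is

$$\min_{\delta\in\mathbb R^A}\ \sum_i(\epsilon_i-b-x_i^\top\delta)_++Q(\delta),\qquad Q(\delta)=n\{(1-\tau_k)\tilde x+\mu\}^\top\delta+n\sum_{j\in A}\frac{(\beta_j^*+\delta_j)^2}{2v_j}.$$

A solution has a score with $\sum_ia_ix_{iA}\in\partial Q(\delta)$. Put

$$u_i=a_i+(\epsilon_i-b-x_i^\top\delta)/\gamma,$$

so that the score is $[u_i]$ and the residual is $\gamma\check u_i$. Call $(k,b)$ *bad* for $\pi$ if, for some such solution and score, the points $(u_i,x_{iA})$ with $|u_i|\le U$ do not form a regular configuration.

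### S2.2 Lemmas used in the proof of Theorem 3.1

For $\vartheta=(b,\delta)\in\mathbb R\times\mathbb R^A$ with score $a$, put $z_i=(1,x_{iA})$ and

$$N(\vartheta)=\frac1n\sum_ia_iz_i-E\big[z\,1\{\epsilon>z^\top\vartheta\}\big].$$

By Gaussian integration by parts, the expectation equals

$$\big(1-EF(b+\|\delta\|Z),\ -\kappa\delta\big),\qquad \kappa=Ef(b+\|\delta\|Z).$$

**Lemma S1.** *Fix $M$ with $s\le M\lesssim s$. On an overwhelming event $\Omega$, the following hold for all $|A|\le M$, all $\vartheta,\vartheta'$ with scores $a,a'$, and all unit vectors $u$:*

$$\|N(\vartheta)\|\lesssim R,\qquad\|N(\vartheta)-N(\vartheta')\|\lesssim R\|\vartheta-\vartheta'\|^{1/2}+R^2,$$

$$\frac1n\sum_i|a_i-a_i'|\lesssim\|\vartheta-\vartheta'\|+R^2,$$

$$\|\bar x_A\|\lesssim R,\qquad\max_i\|z_i\|^2\lesssim s,\qquad\sum_i(u^\top z_i)^21\{|u^\top z_i|>\log n\}\lesssim s.$$

*Proof.* By Gaussian concentration and a union bound, every submatrix of $(1,X)$ with at most $M+1$ rows and columns has operator norm at most $C\sqrt{M\log n}$. Thus fewer than $M$ observations have $|u^\top z_i|>\log n$, and the last two bounds follow.

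Almost surely, at most $M+1$ observations lie on any fitted hyperplane. These observations, and those with $|u^\top z_i|>\log n$, contribute $\lesssim R^2$ to $u^\top N$. The population contribution from $|u^\top z|>\log n$ is smaller still.

The relative VC inequality (Boucheron et al., 2005, Theorem 5.1) implies that, for a class with growth function $\mathcal S$, with probability at least $1-\exp(-M)$ all its sets $H$ satisfy

$$|P_nH-PH|\le C\big(\sqrt{PH\cdot V/n}+V/n\big),\qquad V=M+\log\{8\mathcal S(2n)\}.$$

Apply this to the sets $\{z^\top\vartheta<\epsilon\le z^\top\vartheta',\ u^\top z>t\}$, over all $A$. Here $V\lesssim s$ and $PH\le\min(1,C\|\vartheta-\vartheta'\|)$.

Integrating over $0<t<\log n$, for both signs of $u$, proves the second bound. The limit $b'\to\infty$ proves the first, and $t\to-\infty$ proves the third. The bound on $\bar x_A$ is the first bound with $b\to-\infty$. ∎

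**Lemma S2.** *On $\Omega$, let $a$ be a score at $(b,\delta)\in\mathbb R\times\mathbb R^A$, with $S\subseteq A$ and $|A|\le M$. Suppose that $n^{-1}\sum a_i=1-\tau_k$ or that $|b-q_k|\lesssim R$. Then $|b-q_k|+\|\delta\|\lesssim R$ in either of these cases:*

1. *$\|n^{-1}\sum_ia_ix_{iA}\|\lesssim R$.*
2. *For $j\in A$, we have $n^{-1}\sum_ia_ix_{ij}=\mu_j'+\beta_j/v_j$ if $v_j>0$, and $\beta_j=0$ otherwise, where $\|\mu'\|^2+\sum_j\beta_j^{*2}/(1+v_j)^2\lesssim R^2$.*

*Proof.* In case 1, Lemma S1 gives $\kappa\|\delta\|\lesssim R$. In case 2, it gives

$$\delta_j=\frac{v_je_j-\beta_j^*}{1+\kappa v_j},\qquad \|e\|\lesssim R.$$

Since $\kappa\le\sup f$, we get $\kappa|\delta_j|\le|e_j|+C|\beta_j^*|/(1+v_j)$, and again $\kappa\|\delta\|\lesssim R$.

Either $b$ is bounded or $|EF(b+\|\delta\|Z)-\tau_k|\lesssim R$. If $\|\delta\|\to\infty$ along a sequence, then $b/\|\delta\|$ is therefore bounded. It follows that $\kappa\|\delta\|=E[ZF(b+\|\delta\|Z)]$ stays away from zero, a contradiction.

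So $\delta$ is bounded, and then so is $b$. Hence $\kappa\ge c$, which gives $\|\delta\|\lesssim R$ and $|b-q_k|\lesssim R$. ∎

This lemma covers all admissible fits and all base solutions. Base solutions exist on $\Omega$. Indeed, letting $\|\delta\|\to\infty$ in Lemma S1 gives $n^{-1}\sum_i(-x_{iA}^\top u)_+\ge c$ for unit $u$, so the base objective is coercive.

**Lemma S3.** *Under (S6), a Poisson process on $[-U,U]\times\mathbb R^A$ with intensity $d\cdot\mathrm{Leb}\otimes N(0,I)$ is regular with probability at least $1-\exp(-4\eta^{5/2}s)$.*

*Proof.* We use Theorem 3 of Thrampoulidis et al. (2015). Let $X,g,\xi$ have independent standard normal entries. For a continuous function $H$ and optimization over compact sets, define

$$V=\min_\Delta\max_w\{w^\top X\Delta+H(\Delta,w)\},\qquad V'=\min_\Delta\max_w\{\|\Delta\|\xi^\top w+\|w\|g^\top\Delta+H(\Delta,w)\}.$$

Then $P(V<t)\le2P(V'\le t)$. If the sets are convex and $H$ is convex-concave, also $P(V>t)\le2P(V'\ge t)$.

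Outside an event of probability $\exp(-n)$, there are at most $n$ points. Both sides of (S8) and (S9) are then Lipschitz in $\omega$ with constant polynomial in $n$. By a polynomial net, it suffices to treat a fixed $\omega$.

Condition on the $u_i$. Apply the first comparison to the difference of the two sides of (S8), and the second to (S9). It remains to prove these inequalities for

$$\Psi'(\Delta)=\frac1d\max_w\Big\{\sum_iw_i(t_i-\check u_i)+\|w\|g^\top\Delta\Big\}+\frac12\sum_j\frac{\Delta_j^2}{d_j}-\frac{\alpha^2}2,$$

where $\alpha=\|\Delta\|$, $t_i=\omega+\alpha\xi_i$ and $[u_i]-1\le w_i\le[u_i]$.

*Concentration.* Define

$$w_i^0=w_{u_i}(t_i),\qquad\hat\sigma^2=\frac{\|w^0\|^2}d,\qquad H_1=\frac1d\sum_jd_jg_j^2,\qquad H_2=\frac1d\sum_jd_j^2g_j^2.$$

Outside an event of probability $\exp\{-\eta^2s/(\log n)^C\}$, we have $|H_1-1|\le\eta$ and $|H_2-\theta|\le\eta$, and for all $\alpha\le r$,

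$$\Big|\frac1d\sum_ie_{u_i}(t_i)-\frac{\omega^2+\alpha^2}2\Big|\le\eta r^2,\qquad|\hat\sigma^2-\sigma(\omega,\alpha)^2|\le\eta r^2. \tag{S10}$$

The bounds on $H_1,H_2$ are Bernstein's inequality. The summands in (S10) are at most $r^2\Xi_i$, and their derivatives in $\alpha$ are at most $2r\Xi_i$, where

$$\Xi=(1+|\xi|)^2\,1\{|u|\le1+r(1+|\xi|)\},\qquad\int E\,\Xi^l\,du\le(1+r)C^l\,l!.$$

The means are given by (S5), up to an error $O(r^2/n)$ from the restriction to $|u|\le U$. Bernstein's inequality for Poisson sums, applied also to $\sum\Xi_i$, and a net in $\alpha$ prove (S10).

*Lower bound.* Choose $w=w^0$, use (S4), and complete the square:

$$\begin{aligned}\Psi'(\Delta)&\ge\frac{\omega^2}2+\frac{\hat\sigma^2}2(1-H_1)+\frac12\sum_j\frac{(\Delta_j+\hat\sigma d_jg_j/\sqrt d)^2}{d_j}-\eta r^2\\&\ge\frac{\omega^2}2+\frac12\big(\alpha-\hat\sigma\sqrt{H_2}\big)^2-C\eta r^2.\end{aligned}$$

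The second line uses $d_j\le1$ and the triangle inequality. Since $|\hat\sigma\sqrt{H_2}-\sqrt\theta\,\sigma|\le C\sqrt\eta\,r$, this proves (S8) for $\Psi'$.

*Upper bound.* Consider $\Delta=-\varrho Dg/\sqrt d$ with $0\le\varrho\le r/4$. Then $\alpha=\varrho\sqrt{H_2}\le r/2$. At $\varrho=0$ we have $\hat\sigma\ge\varrho H_1$. At $\varrho=r/4$,

$$\varrho^2-\sigma(\omega,\sqrt\theta\varrho)^2\ge\bar\omega^2.$$

This follows from (S7) if $\theta\ge1/4$, and from $T(t)\le t^2$ otherwise. As $\sigma^2$ is 1-Lipschitz in $\alpha^2$, (S10) gives $\hat\sigma<\varrho H_1$ at this endpoint.

By continuity, some $\varrho$ has $\hat\sigma=\varrho H_1$, which means $g^\top\Delta=-\|w^0\|$. Then $\|w\|g^\top\Delta\le-w^\top w^0$ for every $w$. Using (S4) and (S10),

$$\begin{aligned}\Psi'(\Delta)&\le\frac1d\sum_i\ell_{u_i}(t_i-w_i^0)+\frac{\varrho^2H_1-\alpha^2}2\\&\le\frac{\omega^2}2+\frac{\varrho^2H_1(1-H_1)}2+\eta r^2.\end{aligned}$$

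This proves (S9) for $\Psi'$. ∎

**Lemma S4.** *Fix a parameter $\pi$ and pairs $(k_1,b_1),\dots,(k_L,b_L)$ whose quantiles $q_{k_l}$ are at least $2\Gamma_2$ apart. Then*

$$P(\Omega\text{ holds and all }L\text{ pairs are bad})\le\exp(-L\eta^{5/2}s).$$

*Proof.* All covariates are restricted to $A$. To each pair, attach the *window* $[q_k-\Gamma_1,q_k+\Gamma_1]$ and the *buffer* $(q_k+\Gamma_1,q_k+\Gamma_1+\Gamma_2]$. These intervals are disjoint. Condition on which window, buffer or remaining gap contains each $\epsilon_i$. Then reveal the observations interval by interval, from the top down.

*Step 1: a local event.* Consider one pair $(k,b)$. Let $n_1,n_2$ be the counts in its window and buffer, and let $f_*$ be the density of $\epsilon$ conditional on the window. By Lemma S1, we may restrict attention to counts for which

$$n_2\ge cn\Gamma_2,\qquad n_1\gamma f_*=d\{1+O(\eta^4)\}\quad\text{throughout the window}. \tag{S11}$$

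Let $g$ be the sum of the $x_i$ above the window, and $g^0$ the sum above the buffer. Given everything above the buffer, $g\sim N(g^0,n_2I)$, independently of the window observations. Denote this density by $p_g$.

On $\Omega$, a base solution has $\|\delta\|\lesssim R$ and $\max_i|x_i^\top\delta|\lesssim\eta\Gamma_1$. So every observation outside the window has $|u_i|>U$ and $a_i=1\{\epsilon_i>q_k+\Gamma_1\}$.

Put $\xi=\sum_ia_ix_i+nf_k\delta$. The condition $\xi-nf_k\delta\in\partial Q(\delta)$ makes $\delta=\delta(\xi)$ a deterministic affine function, with linear part $D/(nf_k)$. With $i$ now ranging over the window,

$$g=\xi-nf_k\delta(\xi)-\sum_i[u_i]x_i,\qquad\epsilon_i=b+x_i^\top\delta(\xi)+\gamma\check u_i. \tag{S12}$$

Lemma S1 also gives

$$\|\delta(\xi)\|\lesssim R,\quad\|\xi-g\|\lesssim nR\sqrt{\Gamma_1},\quad\|g-g^0\|\lesssim nR\sqrt{\Gamma_2},\quad\#\{i:|u_i|\le U\}\lesssim Us. \tag{S13}$$

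For the second bound, compare $(b,\delta)$ with $(q_k+\Gamma_1,0)$ and use $|\kappa-f_k|\lesssim R$.

Let $\mathcal B$ be the event that some $(\xi,u)$ satisfies (S12) and (S13) and gives an irregular configuration. On $\Omega$, badness implies $\mathcal B$. Moreover, $\mathcal B$ involves no observation below the window. It therefore suffices to bound its conditional probability by $\exp(-\eta^{5/2}s)$, since the $L$ bounds then multiply.

*Step 2: change of variables.* For fixed window covariates, (S12) is a continuous, piecewise affine map from $(\xi,u)$ to $(g,\epsilon)$. Let $\mathcal E=\{i:0<u_i<1\}$. By the Schur complement and Cauchy–Binet formulas, its Jacobian is

$$\gamma^{n_1-|\mathcal E|}\det\begin{pmatrix}I-D&-X_{\mathcal E}^\top\\X_{\mathcal E}D/(nf_k)&0\end{pmatrix}=\gamma^{n_1}d^{-|\mathcal E|}J,$$

where

$$J=\sum_{\mathcal T\subseteq A,\ |\mathcal T|=|\mathcal E|}\ \prod_{j\in\mathcal T}d_j\prod_{j\notin\mathcal T}(1-d_j)\,\det(X_{\mathcal E,\mathcal T})^2.$$

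The case in which some $d_j=1$ follows by continuity. The area formula bounds the probability of an image by the integral of density times Jacobian, so no uniqueness of solutions is needed.

By (S11) and (S13),

$$|\log\{p_g(g)/p_g(\xi)\}|\lesssim s\sqrt{\Gamma_1/\Gamma_2}=\eta^3s.$$

Write $\mathcal K$ for a factor of the form $\exp\{\eta^3s(\log n)^C\}$. Since $p_g(\xi)$ integrates to one,

$$P(\mathcal B)\le\mathcal K\sup_{\|\delta(\xi)\|\lesssim R}\int1\{\text{irregular}\}\,d^{-|\mathcal E|}J\prod_{i=1}^{n_1}\mathfrak m_\xi(du_i,dx_i).$$

Here the integral is restricted by the count in (S13), and

$$\mathfrak m_\xi(du,dx)=\gamma f_*\{b+x^\top\delta(\xi)+\gamma\check u\}\,du\,N(0,I)(dx).$$

*Step 3: comparison with a Poisson process.* The measure $\mathfrak m_\xi$ gives mass exactly one to $\{u\notin(0,1)\}$. Its density relative to $\mathrm{Leb}\otimes N(0,I)$ is at most $(1+C\eta^4)d/n_1$.

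When $|u|\le U$ and $|x^\top\delta|\le\Gamma_1/2$, the argument of $f_*$ lies in the window. The condition on $x$ has overwhelming Gaussian probability. So, by (S11),

$$\mathfrak m_\xi(|u|>U)\le1-(2U-1)(1-C\eta^4)d/n_1.$$

Integrate out the points with $|u_i|>U$. Configurations of $l\lesssim Us$ remaining points receive weight at most

$$\binom{n_1}l\Big\{\frac{(1+C\eta^4)d}{n_1}\Big\}^l\Big\{1-\frac{(2U-1)(1-C\eta^4)d}{n_1}\Big\}^{n_1-l}\le\mathcal K\,\frac{d^l}{l!}\exp\{-(2U-1)d\},$$

where we used $l/n_1\lesssim n^{-1/2}$. The corresponding Poisson weight is $d^l\exp(-2Ud)/l!$. Hence, with expectation taken under the process of Lemma S3,

$$P(\mathcal B)\le\mathcal K\,E\big[1\{\text{irregular}\}\,\mathcal L\big],\qquad\mathcal L=\exp(d)\,d^{-|\mathcal E|}J.$$

*Step 4: the determinant.* Let $\mathcal T$ contain each $j$ independently with probability $d_j$. The bound $Ez^{|\mathcal T|}\le\exp\{d(z-1)\}$ at $z=l/d$, together with Stirling's formula, gives

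$$P(|\mathcal T|=l)\le3\sqrt{l+1}\,\exp(-d)\,d^l/l!.$$

For an $l\times l$ standard Gaussian matrix, $E\det^4=\prod_{i\le l}i(i+2)\le(l!)^2(l+2)^2$. Minkowski's inequality now yields

$$E(\mathcal L^2\mid|\mathcal E|=l)\le9(l+1)(l+2)^2.$$

Since $\mathcal L=0$ when $|\mathcal E|>|A|$, we have $E\mathcal L^2\le n^2$. By Cauchy–Schwarz and Lemma S3,

$$P(\mathcal B)\le\mathcal Kn\exp(-2\eta^{5/2}s)\le\exp(-\eta^{5/2}s).\qquad∎$$

### S2.3 Proof of Theorem 3.1

Work on $\Omega$. Whenever $\hat b_{k+1}>\hat b_k$,

$$P_k=\Phi\Big(-\frac{\hat b_{k+1}-\hat b_k}{\|\hat\beta_{k+1}-\hat\beta_k\|}\Big). \tag{S14}$$

*Step 1: coarse grids.* Let $(\Delta_0,\Delta)$ be the difference of two adjacent fits, and let $\varrho=O(1)$ be its norm. Along the segment between the fits, the derivative of $E[z1\{\epsilon>z^\top\vartheta\}]$ is $-f(b)I+O(\|\delta\|)$. Subtracting the equations (S1) and using Lemmas S1 and S2 gives

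$$|\tilde f\Delta_0-h|+\|\Delta\|\lesssim R\sqrt\varrho+Rh+R^2,$$

where $\tilde f\in[c,C]$ is the average of $f(b)$ on the segment.

If $h/R^2$ exceeds a sufficiently large power of $\log n$, this implies $\varrho\le Ch$, $\Delta_0\ge ch$ and $\|\Delta\|/\Delta_0\le1/\log n$. Both $P_k$ and $\Pi(\omega_k,\theta_k)$ are then at most $1/n$, for every $k$. From now on, assume $h\lesssim R^2$.

*Step 2: few levels are bad.* Take $L=\lceil\eta^{-3}\rceil$. By Lemma S4, the probability that $\Omega$ holds and some parameter has $L$ separated bad pairs is at most

$$\exp\{s(\log n)^C+CL\log n-L\eta^{5/2}s\}\to0.$$

Otherwise, for every parameter, the quantiles of its bad pairs are covered by $L$ intervals of length $4\Gamma_2$. These contain at most $CL\Gamma_2K\le CK\eta^{-10}s/\sqrt n$ levels, as required.

*Step 3: reduction to a base problem.* Given an admissible $(v,\mu)$, form a parameter $\pi$ as follows. Take $A=S\cup\operatorname{supp}v$, and replace weights below $n^{-C_1}$ by zero. Round the other $1/v_j$, as well as $\mu_A$ and $\bar x_A$, to the lattice. Declare $k$ exceptional if some $(k,b)$ is bad for $\pi$.

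Consider any other $k$ covered by the theorem. It satisfies (S6). Round $\hat b_k$ to a lattice point $b$, and take a base solution $(\delta,a)$.

For $k'\in\{k,k+1\}$, consider objective (2) at level $k'$. Freeze the coefficients with discarded weights at their fitted values, which are at most $n^{1-C_1}$ in size by (S1). Write the intercept and the remaining slope errors as $(b+\gamma\omega,\delta+\gamma\Delta)$, and multiply the objective by $n/(\gamma d)$. The result is a convex function that the fit minimizes. Uniformly on $|\omega|\le3\bar\omega$ and $\|\Delta\|\le r$, it equals

$$\text{constant}+\Psi(\omega,\Delta)-\omega'_{k'}\omega+o_*(\bar\omega^2),\qquad\omega'_{k'}=\frac{\sum_ia_i-n(1-\tau_{k'})}d. \tag{S15}$$

Indeed, base optimality cancels the terms linear in $\Delta$, and three errors remain.

- Rounding and freezing contribute $o_*(\bar\omega^2)$ if $C_1$ is large enough.
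- Replacing $\tau_k$ by $\tau_{k+1}$ in the term $(1-\tau)\bar x^\top\delta$ contributes $\bar\omega|\bar x^\top\Delta|\lesssim R\bar\omega^2$.
- An omitted observation has $|u|>U$, so $0\le\ell_u(t)\le t^21\{|t|>U-1\}/(U-1)$. By the last bound in Lemma S1, these observations contribute $\lesssim r^2/U$.

*Step 4: locating the fits.* Fix $|\omega|\le3\bar\omega$. By (S7)–(S9), the function in (S15) is larger on the sphere $\|\Delta\|=r$ than at some interior point. By convexity, its minimizers over $\Delta$ lie inside the ball.

By (S8) and (S9), these minimizers satisfy $\psi(\omega,\|\Delta\|)=o_*(\bar\omega^2)$. The minimum value, apart from the constant, is

$$\omega^2/2-\omega'_{k'}\omega+o_*(\bar\omega^2).$$

At level $k$, the fit has $\omega=o_*(\bar\omega)$ by the choice of $b$. Its optimality forces $\omega_k'=o_*(\bar\omega)$. Since $\omega'_{k+1}=\omega'_k+\bar\omega$, convexity shows that the fit at level $k+1$ has $\omega=\bar\omega+o_*(\bar\omega)$.

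For $\alpha\le r$, changing $\omega$ by $o_*(\bar\omega)$ or $\theta$ by $o_*(1)$ changes $\psi$ by $o_*(\bar\omega^2)$. This also lets us undo the rounding. From (S7) and $\alpha(0,\theta)=0$, we obtain

$$\hat b_{k+1}-\hat b_k=\gamma\{\omega_k+o_*(\omega_k)\},\qquad\|\hat\beta_{k+1}-\hat\beta_k\|=\gamma\{\alpha(\omega_k,\theta_k)+o_*(\omega_k)\}.$$

Finally, $\alpha(\omega_k,\theta_k)\lesssim\omega_k$, and $t\mapsto\Phi(-1/t)$ is Lipschitz on $[0,\infty)$. Substitution in (S14) completes the proof. ∎

## S3 Proving Theorems 3.2 and 3.3

### S3.1 Lemmas used in the proofs

The next two lemmas apply to the whole grid and also to any single level of it. Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of $\operatorname{Cov}(W)/K$. All entries of $\operatorname{Cov}(W)$ lie in $[c,1/4]$, so $c\le\sigma_1^2\le1/4$.

**Lemma S5.** *As $t\to\infty$, uniformly in the grid, the hazard rate of $\|W\|_K$ at $t$ is $\{1+o(1)\}t/\sigma_1^2$. Conditionally on $\|W\|_K>t$, we have $\min_\pm\|W/t\mp\phi\|_K\to0$ in probability.*

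*Proof.* Put $H(t)=\Phi^{-1}\{P(\|W\|_K\le t)\}$. This function is concave (Ehrhard, 1983), and $H'\ge1/\sigma_1$ by Gaussian isoperimetry. Markov's inequality gives $H(1)\ge0$, and projection on $\phi$ gives $H(t)\le t/\sigma_1$. Hence

$$\frac{t-1}{\sigma_1}\le H(t)\le\frac t{\sigma_1},\qquad\frac1{\sigma_1}\le H'(t)\le\frac t{(t-1)\sigma_1}.$$

Mills' ratio gives the hazard rate. In particular, $\|W\|_K/t\to1$ conditionally.

For a matrix with entries in $[l,u]\subset(0,\infty)$, the ratio of the second eigenvalue to the first is at most $(u-l)/(u+l)$ in modulus (Hopf, 1963). So $(1+c)\sigma_2^2\le\sigma_1^2$.

Let $W^\perp$ be the component of $W$ orthogonal to $\phi$. Then $(\|W\|_K^2+c\|W^\perp\|_K^2)^{1/2}$ is a $\sigma_1$-Lipschitz function of a standard Gaussian vector, with mean at most one. For fixed $\varepsilon>0$, Gaussian concentration gives

$$P(\|W\|_K>t,\ \|W^\perp\|_K>\varepsilon t)\le\exp\Big\{-\frac{(t\sqrt{1+c\varepsilon^2}-1)^2}{2\sigma_1^2}\Big\}=o\{\Phi(-t/\sigma_1)\}.$$

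Since $P(\|W\|_K>t)\ge\Phi(-t/\sigma_1)$, the second claim follows. ∎

**Lemma S6.** *Suppose that $t=\sqrt n\lambda\lesssim1$ and $m:=pP(\|W\|_K>t)\lesssim s$. On an enlarged probability space, there are independent Brownian bridges $W_j$ and a set $A\supseteq S$ such that the following hold with overwhelming probability.*

*The set has $|A|\lesssim s$. For $j\notin S$, it contains $j$ if $\|W_j\|_K>t$ and omits $j$ if $\|W_j\|_K\le(1-2R^{1/4})t$. Every minimizer of (1) vanishes off $A$, and its weights satisfy $\sum_j\beta_j^{*2}/(1+v_j)^2\lesssim R^2$. For $j\in A$,*

$$\hat\beta_{kj}=\frac{v_jY_{kj}}{1+f_kv_j},\qquad Y_{kj}=f_k\beta_j^*+\frac{W_j(\tau_k)}{\sqrt n}+e_{kj},\qquad\max_k\sum_{j\in A}e_{kj}^2\lesssim R^3. \tag{S16}$$

*Here $v_j=0$ if $\|Y^j\|_K\le\lambda$. Otherwise $v_j$ solves*

$$\big\|\{Y_{kj}/(1+f_kv_j)\}_k\big\|_K=\lambda. \tag{S17}$$

*Proof.* Let $a_{ik}^0$ indicate that the rank of $\epsilon_i$ exceeds $\lfloor n\tau_k\rfloor$, and put

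$$G_{kj}^0=\frac1n\sum_i(a_{ik}^0-\bar a_k^0)x_{ij}.$$

After the observations are ordered by $\epsilon_i$, these are centered Gaussian partial sums. So we can realize $\sqrt nG_{kj}^0=W_j(\lfloor n\tau_k\rfloor/n)$, and then

$$\max_{k,j}|\sqrt nG_{kj}^0-W_j(\tau_k)|\lesssim n^{-1/2}.$$

Take $A=S\cup\{j:\|G^{0j}\|_K>(1-R^{1/4})\lambda\}$. The stated inclusions follow. Since $t\to\infty$ and $t^2R^{1/4}\to0$, Lemma S5 gives $pP\{\|W\|_K>(1-2R^{1/4})t\}\le2m$. A binomial tail bound gives $|A|\lesssim s$.

*The restricted problem.* Consider any minimizer of (1) restricted to $A$. By (S2), at least half of the levels satisfy $\sum_{j\in A}G_{kj}^2\le2|A|\lambda^2$. At these levels, case 1 of Lemma S2 gives $\|\delta_k\|\lesssim R$. Taking root mean squares over them yields

$$|\beta_j^*|\le\sqrt2\,\lambda v_j+e_j',\qquad\|e'\|\lesssim R.$$

Therefore $\sum_j\beta_j^{*2}/(1+v_j)^2\lesssim R^2$. Case 2 of Lemma S2 now gives $|b_k-q_k|+\|\delta_k\|\lesssim R$ at every level.

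The vector $a_k^0$ is a score at zero slope error and an empirical quantile. Applying Lemma S1 to this point and to the fit shows that

$$G_{kj}=G_{kj}^0-f_k\delta_{kj}+e_{kj}'',\qquad\sum_{j\in A}e_{kj}''^2\lesssim R^3.$$

Thus $G_{kj}=Y_{kj}-f_k\hat\beta_{kj}$. Substituting in (S2) gives (S16) and (S17).

*The remaining predictors.* Condition on $\epsilon$, $A$ and the columns in $A$, and fix a restricted solution with its scores. Each remaining column is a standard Gaussian vector conditioned on an event of probability at least $1/2$.

By Lemma S1, $\|a_k-a_k^0\|^2\lesssim nR$. Gaussian tail bounds then give

$$\max_{k,\ j\notin A}|G_{kj}-G_{kj}^0|\lesssim\sqrt{R/n}=o_*(R^{1/4}\lambda).$$

So $\|G^j\|_K<\lambda$ for $j\notin A$, and the restricted solution is a global solution. By complementary slackness, every global solution vanishes off $A$ and is a restricted solution. ∎

### S3.2 Proof of Theorem 3.2

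By Lemma S5, $t^2=\{2+o(1)\}\sigma_1^2\log(p/m)$, which is of order $\log n$. With probability tending to one, $\max_{k,j}|W_j(\tau_k)|\le C\sqrt{\log n}$. From (S16) and (S17),

$$c\Big(\frac{\|Y^j\|_K}\lambda-1\Big)_+\le v_j\le C\Big(\frac{\|Y^j\|_K}\lambda-1\Big)_+,\qquad\sum_{j\in A}\frac{\|e^j\|_K^2}{\lambda^2}\lesssim sR. \tag{S18}$$

*The null weights.* For $j\notin S$, put $O_j=(\|W_j\|_K/t-1)_+$. These variables are independent, and each is positive with probability $m/p$. By Lemma S5, the conditional law of $t^2O_j/\sigma_1^2$ given $O_j>0$ converges, with all moments, to the standard exponential. Chebyshev's inequality and (S18) give

$$\sum_{j\notin S}O_j=\zeta s+o_P(s+\zeta s),\qquad\sum_{j\notin S}(O_j^2+v_j^2)\le\frac{C(m+s)}{\log^2n}, \tag{S19}$$

the latter with probability tending to one. Here we used $\log(p/m)\sim\log(p/s)$ when $m\ge s$. When $m<s$, both $\sum O_j$ and $\zeta s$ are $o_P(s)$.

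Fix a small $\varepsilon>0$. By Lemma S5 and (S18), all but $o_P(m+s)$ of the indices with $O_j>0$ satisfy $\min_\pm\|Y^j/\lambda\mp\phi\|_K\le\varepsilon$. For these, expanding (S17) gives

$$v_j=\{1+O(\varepsilon)\}\,(\|Y^j\|_K/\lambda-1)_+\big/\bar f.$$

The other indices with $O_j>0$ contribute $o_P(s+\zeta s)$ to both $\sum O_j$ and $\sum v_j$, by Cauchy–Schwarz and (S19). The total effect of the errors $e^j$, including at indices with $O_j=0$, is $\lesssim s\sqrt R$. Letting $\varepsilon\to0$ and using $d_{kj}=f_kv_j+O(v_j^2)$, we obtain, uniformly in $k$,

$$\sum_{j\notin S}d_{kj}=\frac{\zeta sf_k}{\bar f}+o_P(s+\zeta s),\qquad\sum_{j\notin S}d_{kj}^2\le\frac{C(m+s)}{\log^2n}. \tag{S20}$$

*Part (a).* By (S18), only $o(s)$ indices have $\|e^j\|_K>R^{1/4}\lambda$. By Lemma S5, only $o_P(m)$ null indices have $\|W_j\|_K$ within $R^{1/4}t$ of $t$. Every other null predictor is selected exactly when $O_j>0$. This gives the count. If $m\to0$, then $A=S$ with probability tending to one.

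For the error bound, (S16) gives

$$\hat\beta_{kj}-\beta_j^*=\frac{v_j\{W_j(\tau_k)/\sqrt n+e_{kj}\}-\beta_j^*}{1+f_kv_j}.$$

Since $\|Y^j\|_K\le C\lambda(1+v_j)$, we have $|\beta_j^*|/(1+v_j)\le C(\sqrt{\log n/n}+\|e^j\|_K)$. Hence

$$\max_k\|\hat\beta_k-\beta^*\|^2\le\frac{C\log n}n\Big(s+\sum_{j\notin S}v_j^2\Big).$$

Now use (S19) and $\log(p/s)\ge\frac12\log n$.

*Part (b).* Lemma S6 and (S20) show that $(v,0)$ is admissible for a large enough $C_0$. The indices in $S$ contribute at most $s$ to $\sum_jd_{kj}^2$, so

$$\max_k\theta_k\le C(1/\zeta+1/\log n).$$

Apply Lemma 1, Theorem 3.1 and the bound $\Pi(\omega,\theta)\le\exp\{-(1-\theta)/(2\theta)\}$.

*Part (c).* By Condition 3 and (S18), $v_j\to\infty$ uniformly over all but $o(s)$ of the indices in $S$. So $S$ contributes $\{1+o(1)\}s$ to both $\sum_jd_{kj}$ and $\sum_jd_{kj}^2$, and $(v,0)$ is admissible. With (S20), uniformly in $k$,

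$$d_k=\{1+o_P(1)\}\,s/\theta_k^*,\qquad\theta_k=\theta_k^*+o_P(1).$$

The assumption on $\zeta+nh/s$ keeps $\omega_k+1-\theta_k$ away from zero. Theorem 3.1 and Lemma 2 complete the proof. ∎

### S3.3 Proof of Theorem 3.3

Apply Lemma S6 at each single level, with the same bridges. It shows that $f_k\hat\beta_{kj}$ is the soft-thresholded value of $Y_{kj}$ on the candidate set of that level, and zero elsewhere. Moreover,

$$\sqrt n\,|e_{kj}|\lesssim s^{3/4}n^{-1/4}\le n^{-5/32}.$$

By Condition 3, every signal is selected with its correct sign at every level. Thus $s\le\hat s_k\lesssim s$.

Divide the grid into $\lceil n^{1/3}\rceil$ consecutive blocks of nearly equal size. With overwhelming probability, every bridge oscillates by $\lesssim n^{-1/6}$ within each block. Call a block *stable* if, at its first level, no $j\notin S$ has $|W_j(\tau_k)|$ within $n^{-1/7}$ of $\sqrt n\lambda$. By Lemma S5, a block is unstable with probability $\lesssim sn^{-1/7}=o_*(1)$. So unstable blocks contain a fraction $o_P(1)$ of the levels.

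Both $n^{-5/32}$ and $n^{-1/6}$ are $o_*(n^{-1/7})$, so the signed support is constant throughout a stable block. By (S1), the fits in that block are $(v,\mu)$-fits for one admissible pair. It has $v_j=\infty$ and $\mu_j=\lambda\operatorname{sign}(\hat\beta_{kj})$ on the support, and $v_j=\mu_j=0$ elsewhere. For this pair, $\theta_k=1$ and $\omega_k=nh/\hat s_k\ge1/\Lambda$ when $C_0$ is large enough.

Theorem 3.1 holds for all these pairs at once. The exceptional levels and the block boundaries together form a fraction of the grid of at most

$$Cn^{1/3}\big(n^{\nu/10+1/8-1/2}+K^{-1}\big)=o(1),$$

because $\nu\le1/8$ and $K\ge cn^{7/8}$. At all other levels in stable blocks, $P_k=\Pi(nh/\hat s_k,1)+o_*(1)$. Averaging proves the equality. The inequality follows from $\hat s_k\ge s$ and Lemma 2. ∎
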